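\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newcommand{\xhdr}[1]{\par\smallskip\noindent\textbf{#1}\ }
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem*{excont}{Example 1.1 (cont.)}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Sur}{\mathrm{Sur}}
\newcommand{\eps}{\varepsilon}

\title{Two-Sided Screening under Monotone Hazard Rates:\\
A Constant Welfare Guarantee for Two Quality Attributes\\ and None for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rides and rentals differ in several attributes at once. For a single quality attribute, Liu, Ma and Xiao showed that monotone hazard rates (MHR) force a profit-maximizing two-sided platform to preserve $1/(e-1)$ of optimal welfare. We determine how far this guarantee extends. We consider $n$ qualities with $d$ attributes. Values and costs are linear in types of dimension at most $d$, which have densities with bounded support, and the value and the cost of each quality satisfy MHR.

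With two attributes, every profit-optimal menu preserves at least $1/30$ of optimal welfare, whatever the number of qualities, although the ratio can fall below $0.51$. With three or more attributes there is no constant guarantee: the worst-case ratio is $(2+o(1))/\ln n$. The order $1/\ln n$ persists with three attributes even if every one-dimensional projection of the consumer type has a log-concave density. All our examples use a linear technology and uniformly distributed scalar provider types.
\end{abstract}

\section{Introduction}

A platform that sets both prices and wages restricts trade in order to earn a margin. \citet{LMX} show that the resulting loss is limited. When quality is a number and both sides have monotone hazard rates, a profit-optimal menu preserves at least $1/(e-1)\approx0.582$ of optimal welfare, for every production technology. Their proof splits the market into one scalar market for each increment of quality.

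The tiers of an actual platform need not lie on one scale. One ride is roomier, another is quieter, and a third arrives sooner. The split into increments is then unavailable. The MHR assumption still makes sense, since the demand and supply curves of each quality, offered alone, can be required to be log-concave. This leads to three questions:
\par\smallskip
\noindent(1) \emph{How much welfare can profit maximization lose when quality has several attributes?}\par
\noindent(2) \emph{Does it help to impose the assumption in every direction of the attribute space?}\par
\noindent(3) \emph{For how many attributes does a constant guarantee survive?}
\par\smallskip

We study these questions in the model of \citet{LMX}, with a finite set of vector qualities in place of their quality interval. The \emph{welfare ratio} $\Gamma$ is the welfare of a profit-optimal menu divided by optimal welfare.

\subsection{Our contribution and techniques}

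The table gives the worst-case welfare ratio when the value and the cost of each quality satisfy MHR.
\begin{center}
\begin{tabular}{lll}
\toprule
Attributes & Worst-case welfare ratio & Source\\
\midrule
$d=1$ & $1/(e-1)$ & \citet{LMX}\\
$d=2$ & between $1/30$ and $0.51$ & Theorems \ref{thm:cone} and \ref{thm:two}\\
$d\ge3$, with $n$ qualities & $(2+o(1))/\ln n$ & Theorems \ref{thm:cone} and \ref{thm:log}\\
\bottomrule
\end{tabular}
\end{center}
We illustrate the results with a running example.

\begin{example}
Suppose providers are almost identical, so that a menu is a list of markups over cost. Call a consumer's value minus the cost her surplus. In suitable units of mass, suppose that each quality gives surplus at least $s$ to a mass $e^{-s}$ of consumers for $0\le s\le1$, and never gives more than $1$. If each consumer has the same surplus from all qualities, the platform charges markup $1$. Welfare is then $1/e$ out of a possible $1-1/e$, and the ratio is $1/(e-1)$.
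\end{example}

\xhdr{The loss from several attributes.}
Qualities can share their high-surplus consumers while each has low-surplus consumers of its own. Serving any one low-surplus group gives a discount to all the shared consumers, so the platform serves none of the groups. Three attributes suffice to realize this pattern for any number of qualities. This gives $\Gamma<2/\ln n$ for every $n\ge9$ (Theorem \ref{thm:cone}). We also prove $\Gamma\ge(2-o(1))/\ln n$ for MHR instances of every dimension (Theorem \ref{thm:log}). Thus three attributes are asymptotically as harmful as arbitrarily many.

\begin{excont}
Give each of $n$ qualities its own consumers, with surplus density about $1/(ens^2)$ on $[n^{-1/2},1/e]$, and remove the same density from the shared consumers. The demand curve of each quality is unchanged, and markup $1$ remains optimal. Optimal welfare grows by about $(\ln n)/(2e)$.
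\end{excont}

\xhdr{Log-concavity in every direction.}
One might suspect that this loss arises only because MHR is imposed on $n$ particular qualities. We construct three-attribute instances in which \emph{every} nonzero linear function of the consumer type has a log-concave density, and still $\Gamma=O(1/\ln n)$ (Theorem \ref{thm:all}). The construction places the low-surplus groups among $n+1$ slightly displaced balls of consumers, so that no projection reveals them.

\xhdr{A constant guarantee for two attributes.}
With two attributes and MHR, profit alone is at least $1/30$ of optimal welfare (Theorem \ref{thm:two}). The main tool is a covering lemma for half-planes (Lemma \ref{lem:plane}), which rules out the pattern above in the plane. The constant $1/(e-1)$ itself already fails with two qualities.

\begin{excont}
Take two qualities that share the consumers with surplus above $1/2$ and share none with surplus between $0$ and $1/2$. Markup $1$ is still optimal. Optimal welfare rises to about $0.722$, and the ratio drops to about $0.509$.
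\end{excont}

\subsection{Related work}

The closest work is \citet{LMX}, which extends the screening model of \citet{MR} to two sides. Their Theorem 4.3 gives the ratio $1/(e-1)$. Their Lemma 5.3 shows that profit is at least $1/e$ of optimal welfare by scaling down the efficient trade, and our guarantees start from the same idea. Linear multi-attribute preferences are standard in screening \citep{RC}. We write surplus as a function of quantities, as in \citet{AV}.

\xhdr{Profit and welfare under MHR.}
\citet{AR} bound deadweight loss by profit for a single product under curvature conditions that include log-concave demand. \citet{AGM} study the efficiency of revenue-optimal auctions under MHR. \citet{Fei} proves the tight ratio $1/(e-1)$ for seller pricing in bilateral trade with an MHR buyer. The truncated exponential in our running example is the tight instance of \citet{Fei} and \citet{LMX}. In multidimensional markets, \citet{BCWWX} show that some budget-balanced mechanism obtains half of the first-best gains from trade. Our question concerns the menu that a profit maximizer chooses.

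\xhdr{Pricing several products.}
\citet{CD} study unit-demand pricing with independent MHR values. \citet{BFGLT} allow adversarial correlation, including for MHR marginals, but their benchmark is the best worst-case revenue. Logarithmic gaps between revenue and welfare are classical, as are the equal-revenue distributions and the summation over scales behind them \citep{GHKKKM}. Those gaps grow with the number of buyers and give no bound for a continuum. \citet{BCW} show that uniform pricing across MHR segments can lose a logarithmic factor of the discriminatory profit. We know of no earlier result, for one-sided or two-sided markets, that gives the sharp constant in $2/\ln n$ or the separation between two and three attributes.

\section{Preliminaries}\label{sec:prelim}

\xhdr{Provider and consumer types.}
There is a unit mass of consumers and a unit mass of providers, each trading at most one unit. The qualities are distinct nonzero vectors $q_1,\dots,q_n\in\R^d_+$. Producing them requires distinct nonzero effort vectors $c_1,\dots,c_n\in\R^{d'}_+$, where $d'\le d$. A consumer of type $\theta\in\R^d_+$ values quality $i$ at $\theta\cdot q_i$, and a provider of type $\mu\in\R^{d'}_+$ produces it at cost $\mu\cdot c_i$. Both type distributions have densities and bounded supports. We call this an \emph{instance with $d$ attributes}. Adding dummy coordinates turns it into an instance with more attributes.

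\xhdr{Menus and market clearing.}
A \emph{menu} consists of prices $p\in\R_+^n$ and wages $w\in\R^n_+$. A quality is withdrawn by giving it a prohibitive price and a zero wage. Each trader picks a best offer or the outside option of utility zero. Ties have probability zero. The menu induces demand and supply vectors $x,y\in\Delta=\{x\in\R^n_+:\sum_ix_i\le1\}$.

The pair $z=(x,y)$ is \emph{feasible} if $y$ can cover $x$ when units may be discarded or downgraded to coordinatewise smaller qualities. Let $Z$ be the compact set of feasible pairs. All our results also hold, with the same proofs, if strict matching $x=y$ is required.

\xhdr{Objectives.}
The profit of a menu is $p\cdot x-w\cdot y$. Its welfare is the consumers' value minus the providers' cost, and is at least its profit. Let $\OPT$ and $W^*$ be the suprema of profit and welfare over feasible menus. When $W^*>0$, let $\Gamma$ be the welfare of a profit-optimal menu divided by $W^*$. Each of our bounds on $\Gamma$, upper or lower, holds for every profit-optimal menu of the instance.

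\xhdr{Welfare as a function of quantities.}
We treat the two sides alike. A \emph{side} has values $v_i=\theta\cdot q_i$ and price vector $p$, or values $v_i=-\mu\cdot c_i$ and price vector $-w$. For either side, define
\[
U(p)=\E\Big[\max_i\,(v_i-p_i)^+\Big],\qquad V(x)=\inf_{p\in\R^n}\{U(p)+p\cdot x\}.
\]
Let $W(x,y)=V_C(x)+V_P(y)$, where the subscripts denote consumers and providers.

\begin{lemma}\label{lem:basic}
For every instance, the following hold.
\begin{enumerate}
\item[(a)] $V$ is concave and upper semicontinuous on $\Delta$, with $V(0)=0$ and $V(x)\ge x\cdot\E v$.
\item[(b)] If $p$ induces $x$, then $V(x)=U(p)+p\cdot x$, and $p$ is a supergradient of $V$ at $x$. A menu inducing $z$ has welfare $W(z)$.
\item[(c)] Every $z\in Z$ with total mass below one on each side is induced by a menu, and $W^*=\max_ZW$.
\item[(d)] A profit-optimal menu exists.
\end{enumerate}
\end{lemma}

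\begin{definition}[Monotone hazard rate]
A random variable $X$ is \emph{MHR} if $\Pr[X>s]$ is log-concave in $s$. An instance is MHR if $\theta\cdot q_i$ and $-\mu\cdot c_i$ are MHR for every $i$.
\end{definition}

For $d=1$ this is the assumption of \citet{LMX}. We use the theorem of \citet{Pre} that a convolution of log-concave functions is log-concave. In particular, a variable with a log-concave density is MHR. We also use the following standard estimates \citep[see][]{BP}.

\begin{lemma}\label{lem:mhr}
Let $X$ be a bounded MHR variable with a density, and let $a=\Pr[X>0]>0$. The mean excess $r(s)=\E[X-s\mid X>s]$ is nonincreasing where defined. With $r=r(0)$, for all $s\ge0$,
\[
\Pr[0<X\le s]\le as/r,\qquad \E(X-s)^+\le ar\,e^{-s/r},\qquad \Pr[X>s]\le a\,e^{1-s/r}.
\]
\end{lemma}

Both lemmas are proved in Appendix \ref{app:prelim}.

\section{Inefficiency with Several Attributes}\label{sec:neg}

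This section constructs instances with a small welfare ratio. We first reduce the task to a problem of choosing markups. We then give one construction under MHR and one with log-concave projections in every direction. The proofs are in Appendix \ref{app:neg}.

\begin{definition}[Surplus model]
A \emph{surplus model} consists of a finite measure $\nu$ on $\R^d$, with a density and bounded support, and functions $\ell_j(\xi)=\xi\cdot\hat q_j-\kappa$ for $j=1,\dots,n$. Here $\kappa\in\R$, and the vectors $\hat q_j\in[-1,1]^{d-1}\times\{1\}$ are distinct. At markups $m\in\R^n$, type $\xi$ buys the quality that maximizes $\ell_j(\xi)-m_j$, provided the maximum is positive. We write $\Rev(m)$ for the total markup paid and $\Sur(m)$ for the total surplus $\ell_j(\xi)$ of the purchases.
\end{definition}

\begin{lemma}\label{lem:embed}
For every surplus model and $0<\eps<\Sur(0)$, there is an instance with $d$ attributes and $n$ qualities with the following properties. The consumer distribution is an invertible affine image of $\nu$, normalized to unit mass. Provider types are scalar and uniform, and effort is linear in quality. For every profit-optimal menu there is $m\in\R^n$ with
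\[
\Rev(m)\ge\sup_{t>0}\,t\,\nu(\ell_1>t)-\eps\qquad\text{and}\qquad\Gamma\le\frac{\Sur(m)}{\Sur(0)-\eps}.
\]
\end{lemma}

\subsection{A logarithmic loss under MHR}

\begin{theorem}\label{thm:cone}
There is an MHR instance with two attributes and two qualities in which $\Gamma<0.51$. For every $n\ge9$, there is an MHR instance with three attributes and $n$ qualities in which $\Gamma<2/\ln n$.
\end{theorem}

Both claims come from the next example. In three dimensions, the types with no positive surplus form a polyhedral cone. The shared consumers lie on its axis, and the consumers private to a quality lie just outside the corresponding facet.

\begin{example}\label{ex:cone}
For $d=3$, let $\omega_1,\dots,\omega_n$ be equally spaced unit vectors in $\R^2$. For $d=n=2$, let $\omega_1=1$ and $\omega_2=-1$. Put $\ell_j(\xi)=\xi\cdot(\omega_j,1)$. Choose $R$ so large that $D_{ij}=R(1-\omega_i\cdot\omega_j)\ge1+\ln n$ whenever $i\ne j$.

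Let $\varphi$ vanish outside $[0,1/2]$, put $\Phi(s)=\int_s^\infty\varphi$, and suppose that
\begin{equation}\label{eq:phi}
0\le\varphi(s)\le e^{-s},\qquad se^{-s}+(n-1)s\Phi(s)<1/e\qquad\text{for }0\le s\le1/2.
\end{equation}
The \emph{private types} of quality $j$ are the points $(R\omega_j,s-R)$, where the level $s$ has density $\varphi$. The \emph{shared types} are the points $(0,s)$, where $s$ has an atom of mass $1/e$ at $1$ and density
\[
e^{-s}-\sum_{j=1}^n\varphi(s+D_{1j})\qquad\text{on }[-2R,1).
\]
To obtain $\nu$, add to every type independent noise that is uniform on a ball of small radius $\eta/2$.
\end{example}

\subsection{Log-concavity in every direction does not help}

Example \ref{ex:cone} relies on an exact cancellation in $n$ directions and does not control the other directions. The next theorem controls all of them. In particular, the value of switching between any two conceivable qualities has a log-concave density.

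\begin{theorem}\label{thm:all}
There is an absolute constant $C$ such that, for all sufficiently large $n$, some MHR instance with three attributes and $n$ qualities has $\Gamma\le C/\ln n$, although $\theta\cdot a$ has a log-concave density for every nonzero $a\in\R^3$.
\end{theorem}

\begin{example}\label{ex:balls}
Let $\omega_1,\dots,\omega_n$ be equally spaced unit vectors in $\R^2$, and let $k=\lfloor n^{1/6}\rfloor$. For $\eta>0$ sufficiently small in terms of $n$, put
\[
\delta=\eta^4,\qquad\sigma=\delta/k,\qquad M=(2\delta)^k\sigma,\qquad \ell_j(\xi)=\xi\cdot(\eta^3\omega_j,1)-(1-\delta).
\]
Define $b_0=0$ and, for $1\le j\le n$,
\[
b_j=(\eta^{1/2}\omega_j,\,-\eta^{7/2}-2\delta),\qquad o_j=(n^2\eta\,\omega_j,\,1-\delta-n^2\delta).
\]
The measure $\nu$ is the sum of $n+1$ balls and $n$ clusters. \emph{Ball} $j\in\{0,\dots,n\}$ has density $\frac k\pi(1-|\xi-b_j|^2)_+^{k-1}$. \emph{Cluster} $j\in\{1,\dots,n\}$ consists of the points
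\[
o_j+\sigma s\,e_3+\frac{\sigma}{4k}\,\zeta .
\]
Here $s$ has density $M/(100ns^2)$ on $[1/k,1/20]$, and $\zeta\in\R^3$ is independent of $s$, with probability density proportional to $(1-|\zeta|^2)^2_+$.
\end{example}

The top of ball $0$ holds the shared consumers, and the clusters hold the private ones. The other balls have no positive surplus. They ensure that a plane meeting one cluster also meets enough other consumers to conceal it. A plane meeting three clusters is almost horizontal, and it cuts ball $0$ deeply enough to conceal all of them.

\section{Welfare Guarantees under MHR}\label{sec:pos}

We now show that the loss in Theorem \ref{thm:cone} is asymptotically the largest possible, and that an unbounded loss needs the third attribute. Both guarantees follow from a criterion that is checked on each side separately. The proofs are in Appendix \ref{app:pos}.

\begin{proposition}\label{prop:crit}
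Let $0<\tau\le\eps<1$. Suppose that on each side, for every price vector $p$ with induced masses $x$, there is a surcharge $m\in\R^n_+$ such that
\[
U(p+m)+\tau\,m\cdot x\le\eps\,U(p).
\]
Then $\OPT\ge(1-\eps)W^*/\ln(1/\tau)$.
\end{proposition}

The hypothesis implies that scaling the efficient trade by $\tau$ destroys a fraction $1-\eps$ of welfare. On the other hand, scaling by a factor $1/e$ can destroy at most $\OPT$.

\subsection{A tight guarantee for any number of attributes}

\begin{theorem}\label{thm:log}
Every MHR instance with $n\ge55$ qualities and $W^*>0$ satisfies
\[
\Gamma\ \ge\ \frac{\OPT}{W^*}\ \ge\ \frac{1-4/\ln n}{\frac12\ln n+2\ln\ln n}.
\]
Together with Theorem \ref{thm:cone}, this shows that the worst-case welfare ratio is $(2+o(1))/\ln n$ for every $d\ge3$.
\end{theorem}

The proof gives each quality a surcharge proportional to its mean excess value. The Cauchy--Schwarz inequality then allows $\tau$ close to $n^{-1/2}$, which is also the lowest surplus of a private consumer in the tight example.

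\subsection{A constant guarantee for two attributes}

\begin{theorem}\label{thm:two}
Every MHR instance with two attributes and $W^*>0$ satisfies $\Gamma\ge\OPT/W^*\ge1/30$.
\end{theorem}

The proof uses the following covering lemma. Call a finite family of affine functions on $\R^2$ \emph{irredundant} if each of them is positive at some point where all the others are nonpositive.

\begin{lemma}\label{lem:plane}
Let $\nu$ be a probability measure on $\R^2$ with a density and bounded support. Let $\ell_1,\dots,\ell_N$ be an irredundant family with nonzero gradients in $\R^2_+$. Suppose that each $\ell_i$ is MHR under $\nu$, with $\nu(\ell_i>0)>0$ and $\E[\ell_i\mid\ell_i>0]=1$. Then, with $K=5\cdot10^6$,
\[
\nu\Big(\max_i\ell_i>s\Big)\le K\,e^{-s/8}\;\nu\Big(\max_i\ell_i>\tfrac1{32}\Big)\qquad\text{for all }s\ge0.
\]
\end{lemma}

At $s=0$, the lemma says that traders with a small surplus cannot greatly outnumber those with a substantial one. Example \ref{ex:cone} shows that this is false in $\R^3$.

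\section{Conclusion and Discussion}

When each quality satisfies MHR, a constant welfare guarantee extends from one attribute to two and no further. From three attributes on, the worst case is $(2+o(1))/\ln n$. Requiring log-concave projections in all directions does not change this order.

We have not determined the exact two-attribute constant, which lies between $1/30$ and $0.51$, or the leading constant in Theorem \ref{thm:all}. Our examples use dependent attribute values and nonconvex supports. They do not address the stronger assumptions of independence or joint log-concavity.

\appendix

\section{Omitted Proofs in Section \ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
(a) The function $V$ is an infimum of affine functions, and $\inf U=0$. The lower bound follows from $\max_i(v_i-p_i)^+\ge\sum_ix_i(v_i-p_i)$.

(b) Traders can keep their choices when prices change, so $U(p')\ge U(p)-(p'-p)\cdot x$. Hence $p$ attains the infimum defining $V(x)$, which therefore equals the total value of the chosen qualities. Moreover, $V(x')\le U(p)+p\cdot x'=V(x)+p\cdot(x'-x)$ for every $x'\in\Delta$.

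(c) Fix a side and withdraw on that side the qualities with $x_i=0$. As a function of the remaining prices, $U(p)+p\cdot x$ is within a constant of $\max_i(-p_i)^++p\cdot x$. The latter function is positively homogeneous. It is positive for $p\neq0$, because the remaining $x_i$ are positive and sum to less than one. So $U(p)+p\cdot x$ has a minimizer. Since ties are null, $U$ is differentiable and $-\nabla U$ is the vector of induced masses. The minimizer therefore induces $x$.

The prices obtained are nonnegative because some consumers abstain. The wages are nonnegative because each offered wage is accepted. Finally, let $z^*$ maximize $W$ on $Z$. For $0<\rho<1$, a menu induces $\rho z^*$, and $W(\rho z^*)\ge\rho W(z^*)$. Hence $W^*=W(z^*)$.

(d) Demand and supply are continuous in the menu, and $Z$ is closed. Prices may be capped at the largest value. A wage above the sum of the largest value and the largest cost makes profit negative. So it suffices to maximize over a compact set of feasible menus.
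\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mhr}]
Let $S(s)=\Pr[X>s]$ and $G(s)=\E(X-s)^+$. By log-concavity, $r(s)=\int_0^\infty S(s+t)/S(s)\,dt$ is nonincreasing. Thus $G\le rS=-rG'$ on $[0,\infty)$, which gives the second bound. The first follows from $ar=G(0)\le as+G(s)\le as+rS(s)$. The third is trivial for $s\le r$, and otherwise follows from $rS(s)\le G(s-r)$.
\end{proof}

\section{Omitted Proofs in Section \ref{sec:neg}}\label{app:neg}

\subsection{Proof of Lemma \ref{lem:embed}}

\begin{proof}
Translating $\nu$ along the last axis, we may assume $\kappa=0$. Let $A$ be the linear map that adds twice the last coordinate to each other coordinate. Then $q_j=A\hat q_j$ has positive coordinates. Put $\theta=A^{-\top}\xi+\theta_0$ and $c_j=\theta_0\cdot q_j$. Choose the positive vector $\theta_0$ so that all types are nonnegative and the $c_j$ are distinct. Then $\theta\cdot q_j=\ell_j(\xi)+c_j$.

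Let $\mu$ be uniform on $[1,1+\eps']$, where $\eps'=\eps/(\nu(\R^d)\max_jc_j)$. For the rest of the proof, multiply all masses, profits and welfares by $\nu(\R^d)$.

Consider a feasible menu, and put $m=p-c$. The wage bill is at least the production cost, which is at least $c\cdot y\ge c\cdot x$. So profit is at most $\Rev(m)$, and welfare is at most $\Sur(m)$.

The platform can offer only quality $1$ at markup $t>0$ and match its demand with a wage of at most $(1+\eps')c_1$. Hence $\OPT\ge t\,\nu(\ell_1>t)-\eps$. Finally, let $x$ be the demand at prices $c$. Lemma \ref{lem:basic} gives
\[
W^*\ge V_C(x)+V_P(x)\ge\Sur(0)+c\cdot x-(1+\eps')\,c\cdot x\ge\Sur(0)-\eps.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:cone}}

\begin{proof}
We verify MHR for Example \ref{ex:cone}, locate the optimal markups as the noise vanishes, and then choose $\varphi$.

\xhdr{Hazard rates.}
The shared density is nonnegative. Indeed, on $[0,1/2]$ only the term $j=1$ is subtracted, and it is at most $e^{-s}$. Each other term is at most $1$ and vanishes unless $s\le-\ln n$.

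Before noise is added, a shared type of level $s$ has $\ell_i=s$, and a private type of quality $j$ has $\ell_i=s-D_{ij}$. The multiset $\{D_{ij}\}_j$ does not depend on $i$. So every $\ell_i$ has density $e^{-s}$ on $[-2R,1)$ and an atom $1/e$ at $1$, and its survival function is log-concave. The noise changes $\ell_i$ by at most $\eta$ and convolves this survival function with a log-concave density. The instance given by Lemma \ref{lem:embed} with $\eps=\eta$ is therefore MHR.

\xhdr{Optimal markups.}
Let $m$ correspond to a profit-optimal menu, and put $t=\min_jm_j$. The atom gives $\Rev(m)\ge(1-2\eta)/e-\eta$.

A shared type buys only if its level exceeds $t-\eta$, and it pays a markup of at most $t+2\eta$. A private type has negative surplus from all qualities but its own. Let $H(s)$ be the mass of shared types with level at least $s$. Then
\[
\Rev(m)\le(t+2\eta)^+H(t-\eta)+\sum_jm_j^+\,\Phi(m_j-\eta).
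\]
Here $H(s)=e^{-s}-\Phi(s)$ on $[0,1]$, and $H(s)=0$ for $s>1$.

Let $\eta\to0$, choosing any profit-optimal menu for each $\eta$. Pass to a subsequence along which $m$ converges in $[-\infty,\infty]^n$, and let $t_0$ be the limit of $t^+$. Since $H$ is upper semicontinuous and $\Phi$ is continuous, the bounds above imply $t_0\le1$ and
\[
1/e\le t_0e^{-t_0}+(n-1)\max_{s\ge t_0}s\Phi(s).
\]
Suppose $t_0\le1/2$. The maximum is then attained at some $s\in[t_0,1/2]$, and $t_0e^{-t_0}\le se^{-s}$. This contradicts \eqref{eq:phi}. So $t_0>1/2$, the last term vanishes, and $t_0=1$.

Thus $t\to1$. Eventually only shared types with level above $t-\eta$ buy, so $\limsup\Sur(m)\le1/e$. Also $\Sur(0)\to1-1/e+(n-1)\int s\varphi(s)\,ds$. Hence
\begin{equation}\label{eq:limit}
\limsup_{\eta\to0}\Gamma\le\Big(e-1+e(n-1)\int s\varphi(s)\,ds\Big)^{-1}.
\end{equation}

\xhdr{Two attributes.}
Let $n=2$ and $\varphi(s)=e^{-s}$ on $[0,1/2]$. The function $s(2e^{-s}-e^{-1/2})$ increases on $[0,1/2]$ to the value $e^{-1/2}/2<1/e$, so \eqref{eq:phi} holds. The bound \eqref{eq:limit} equals $(2e-1-\frac32\sqrt e)^{-1}<0.51$.

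\xhdr{Three attributes.}
Let $n\ge9$ and $0<\gamma<1/e$. Put $\varphi(s)=\gamma/((n-1)s^2)$ on $[(n-1)^{-1/2},1/e]$, and let $\varphi=0$ elsewhere. Then $\varphi\le\gamma\le e^{-s}$ on $[0,1/2]$. For $0\le s\le1/e$,
\[
se^{-s}+(n-1)s\Phi(s)\le se^{-s}+\gamma(1-es)<1/e.
\]
For $1/e<s\le1/2$ we have $\Phi(s)=0$ and $se^{-s}<1/e$. So \eqref{eq:phi} holds. As $\gamma\to1/e$, the bound \eqref{eq:limit} tends to $(\frac12\ln(n-1)+e-2)^{-1}<2/\ln n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}

\begin{proof}
We first bound the welfare ratio in Example \ref{ex:balls}. We then show that the balls have strictly log-concave projections and that the clusters do not destroy this property. Throughout, $n$ is large and fixed, and asymptotic notation refers to $\eta\to0$. The projection of ball $j$ on a unit vector $a$ has density $(1-(t-a\cdot b_j)^2)^k_+$.

\xhdr{Surplus of the balls.}
On ball $j\ge1$, every $\ell_i$ is at most $\sqrt{1+\eta^6}-2\delta-(1-\delta)<0$.

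On ball $0$, suppose that $\xi_3>1-\delta$ or that some $\ell_j(\xi)>0$. Then $\xi$ is within $O(\eta^2)$ of $e_3$. In the second case this follows from $|\xi-(\eta^3\omega_j,1)|^2\le2\delta+\eta^6$. For such types,
\[
\ell_i(\xi)=\xi_3-(1-\delta)+O(\eta^5)\quad\text{for all }i,\qquad\text{and }\eta^5=o(\sigma).
\]
For $-1\le t\le k$, the mass of $\{\xi_3>1-\delta+\sigma t\}$ in ball $0$ is $(1+o(1))M\frac{k}{k+1}(1-t/k)^{k+1}$. Consequently, the types of ball $0$ with positive surplus have mass at most $M$ and total surplus at most $M\sigma$. Moreover, $\nu(\ell_1>\sigma)\ge M/3$.

\xhdr{Surplus of the clusters.}
Cluster $j$ lies within distance $\sigma$ of $o_j$. We have $\ell_j(o_j)=0$, and $\ell_i(o_j)=-n^2\delta(1-\omega_i\cdot\omega_j)\le-8\delta$ for $i\ne j$. So a type of level $s$ in cluster $j$ has $\ell_j\in[\sigma s/2,2\sigma s]$ and negative surplus from all other qualities. At any markup $m_j>0$, its buyers of quality $j$ have mass at most $M\sigma/(50nm_j)$. The clusters together therefore pay at most $M\sigma/50$. They contribute at least $(M\sigma/200)\ln(k/20)$ to $\Sur(0)$.

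\xhdr{Welfare ratio.}
Apply Lemma \ref{lem:embed} with $\eps=M\sigma/100$. The markups of a profit-optimal menu satisfy $\Rev(m)\ge(1/3-1/100)M\sigma$. If some markup were at most $\sigma/10$, then no type of ball $0$ would pay more than $\sigma/10+o(\sigma)$. This would give $\Rev(m)\le(1/10+1/50+o(1))M\sigma$, a contradiction.

So all markups exceed $\sigma/10$, only types of ball $0$ buy, and $\Sur(m)\le M\sigma$. Hence $\Gamma\le200/(\ln(k/20)-2)\le C/\ln n$.

\xhdr{Projections of the balls.}
Fix a unit vector $a$, and put $t_j=a\cdot b_j$, so that $|t_j|\le2\sqrt\eta$. Write
\[
u_j=t-t_j,\qquad d_j=1-u_j^2,\qquad D=\max_jd_j.
\]
The balls project to the $C^2$ density $F=\sum_j(d_j)_+^k$. It is positive exactly on the interval $\{D>0\}$, where $F\ge D^k$. We claim that on this interval
\begin{equation}\label{eq:F}
(\ln F)''\le-k/D^2,\qquad|(\ln F)'|\le3k/D.
\end{equation}
For the indices with $d_j>0$, define weights $\pi_j=d_j^k/F$ and slopes $g_j=-2ku_j/d_j$. Then
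\[
(\ln F)'=\sum_j\pi_jg_j,\qquad(\ln F)''=\sum_j\pi_jg_j'+\operatorname{Var}_\pi(g),\qquad g_j'\le-2k/D^2.
\]
Let the index $*$ attain $D$. Since $|u_j-u_*|\le4\sqrt\eta\le1/(8\sqrt k)$,
\[
|g_j-g_*|\le\frac{2k}D\Big(\frac D{d_j}-1+\frac1{8\sqrt k}\Big).
\]
If $D/d_j\le1+1/(8\sqrt k)$, the factor in parentheses is at most $1/(4\sqrt k)$. Otherwise we bound it by $D/d_j$ and use $\pi_j\le(d_j/D)^k$. Since $n<(k+1)^6$ and $k$ is large,
\[
\sum_j\pi_j(g_j-g_*)^2\le\frac{4k^2}{D^2}\Big[\frac1{16k}+n\Big(1+\frac1{8\sqrt k}\Big)^{2-k}\Big]\le\frac k{D^2}.
\]
This sum bounds the variance. Together with $|g_*|\le2k/D$, it proves \eqref{eq:F}.

\xhdr{Planes that meet clusters.}
Let $N(t)$ be the number of indices $j$ with $|t-a\cdot o_j|\le\sigma$. We claim that
\begin{equation}\label{eq:depth}
N(t)\ge1\ \Rightarrow\ D\ge2\delta(1-2/k),\qquad\quad N(t)\ge3\ \Rightarrow\ D\ge4\delta.
\end{equation}
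Put $\lambda=n^2\sqrt\eta=o(1)$. Then $o_j=\lambda b_j+(1-\delta+2\lambda\delta)e_3$. If $j$ is counted by $N(t)$, then $t$ is within $1-\delta+2\lambda\delta+\sigma$ of $\lambda t_j$. This point lies on the short segment between $t_0=0$ and $t_j$. So $t$ is within the same distance of $t_0$ or of $t_j$. Hence $D\ge2\delta(1-1/k-o(1))$, which proves the first implication.

Any three of the $\omega_j$ form a triangle with circumradius $1$ and sides at least $4/n$. Its altitudes, and hence its widths in all directions, are at least $8/n^2$. Let $a_\perp$ denote the first two coordinates of $a$. If $N(t)\ge3$, then $n^2\eta\,|a_\perp|\cdot8/n^2\le2\sigma$. Therefore
\[
|t|\le\sigma+n^2\eta\,|a_\perp|+1-\delta-n^2\delta\le\sigma+n^2\sigma/4+1-\delta-n^2\delta\le1-3\delta.
\]
So $D\ge1-t^2\ge4\delta$, which proves the second implication.

\xhdr{Adding the clusters.}
Let $G$ be the projected density of all clusters. Each cluster has mass at most $Mk/n$. Its projection is a mixture of translates of one fixed $C^2$ density, proportional to $(1-t^2)_+^3$, rescaled by $\sigma/(4k)$. So there is an absolute constant $C_1$ with
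\[
|G^{(i)}(t)|\le C_1\,N(t)\,(2\delta)^{k-i}\,k^{2+2i}/n\qquad(i=0,1,2).
\]
By \eqref{eq:depth}, $G$ vanishes outside $\{D>0\}$. On that interval, \eqref{eq:depth} also gives $N(t)(2\delta/D)^{k-i}\le18$, because $2(1-2/k)^{-k}\le18$ and $n2^{2-k}\le1$. Thus
\[
|G^{(i)}|/F\le18\,C_1\,k^{2+2i}/(nD^i).
\]
Put $h=G/F\ge0$. Using $(\ln(1+h))''\le h''/(1+h)$ and then \eqref{eq:F}, we obtain
\begin{align*}
(1+h)\big(\ln(F+G)\big)''&\le(\ln F)''+\frac{G''}F-2\frac{G'}F(\ln F)'+\frac GF\big((\ln F)'\big)^2\\
&\le\frac1{D^2}\Big[-k+18\,C_1\,\frac{k^6+6k^5+9k^4}n\Big].
\end{align*}
This is negative because $n\ge k^6$ and $k$ is large. Every projection of $\nu$ therefore has a log-concave density. Invertible affine maps preserve this property, so it holds for $\theta$. In particular, the instance is MHR.
\end{proof}

\section{Omitted Proofs in Section \ref{sec:pos}}\label{app:pos}

\subsection{Proof of Proposition \ref{prop:crit}}

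\begin{proof}
Let $z^*$ maximize $W$ on $Z$. Fix $0<\rho<1$ and put $z=\rho z^*$. We bound $W(z)-W(\tau z)$ from above and from below.

For $0<t\le1$, Lemma \ref{lem:basic} gives a feasible menu inducing $tz$. Its vector $P_t=(p,-w)$ is a supergradient of $W$ at $tz$, and its profit is $tP_t\cdot z\le\OPT$. The function $t\mapsto W(tz)$ is concave on $[0,1/\rho]$ and has the supergradient $P_t\cdot z\le\OPT/t$. Integration gives
\[
W(z)-W(\tau z)\le\OPT\cdot\ln(1/\tau).
\]
The profit $\Pi=P_1\cdot z$ is nonnegative, because $0\le W(z^*)-W(z)\le(1/\rho-1)\Pi$. On each side, the hypothesis at the prices $P_1$ gives
\[
V(\tau x)\le U(p+m)+\tau(p+m)\cdot x\le\tau\,p\cdot x+\eps\,U(p).
\]
The utilities of the two sides sum to $W(z)-\Pi$. Hence $W(\tau z)\le\tau\Pi+\eps(W(z)-\Pi)\le\eps W(z)$. It follows that $\OPT\cdot\ln(1/\tau)\ge(1-\eps)W(z)\ge(1-\eps)\rho W^*$. Now let $\rho\to1$.
\end{proof}

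\subsection{Proof of Theorem \ref{thm:log}}

\begin{proof}
Fix a side and prices $p$ inducing $x$. Write $U=U(p)$, $X_i=v_i-p_i$ and $a_i=\Pr[X_i>0]$. Qualities with $a_i=0$ receive no surcharge and are omitted from the sums below. For the others, let $r_i=\E[X_i\mid X_i>0]$. Then $a_ir_i=\E X_i^+\le U$.

By Lemma \ref{lem:mhr}, the traders who choose quality $i$ have total utility at least
\[
\int_0^\infty(x_i-a_is/r_i)^+\,ds=\frac{r_ix_i^2}{2a_i}.
\]
The Cauchy--Schwarz inequality now gives
\[
\sum_ir_ix_i\le\Big(\sum_i\frac{r_ix_i^2}{a_i}\Big)^{1/2}\Big(\sum_ia_ir_i\Big)^{1/2}\le\sqrt{2n}\;U.
\]
Take $m_i=2r_i\ln n$. By Lemma \ref{lem:mhr}, $U(p+m)\le\sum_ia_ir_i/n^2\le U/n$. For $\tau=n^{-1/2}(\ln n)^{-2}$, we obtain
\[
U(p+m)+\tau\,m\cdot x\le\Big(\frac1n+\frac{2\sqrt2}{\ln n}\Big)U\le\frac{4}{\ln n}\,U.
\]
For $n\ge55$, Proposition \ref{prop:crit} applies with $\eps=4/\ln n<1$.
\end{proof}

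\subsection{Proof of Lemma \ref{lem:plane}}

\begin{proof}
We order the functions and split them into blocks that share a constant fraction of their mass. Within a block, we normalize the functions at a random point and treat large and small $s$ separately.

\xhdr{Ordering.}
Parallel gradients would give nested half-planes, contrary to irredundancy. Order the functions by the angles of their gradients. For $i<j<k$,
\begin{equation}\label{eq:three}
\ell_j=\alpha\ell_i+\beta\ell_k+\gamma\qquad\text{with }\alpha,\beta,\gamma>0.
\end{equation}
The signs of $\alpha$ and $\beta$ follow from the ordering. The sign of $\gamma$ follows by evaluating at a point where only $\ell_j$ is positive. In particular, $I(\xi)=\{i:\ell_i(\xi)>0\}$ is an interval of indices for every point $\xi$.

\xhdr{Blocks.}
Put $\Omega=\{\max_i\ell_i>1/32\}$, $a_i=\nu(\ell_i>0)$ and $E_i=\Omega\cap\{\ell_i>0\}$. Lemma \ref{lem:mhr} gives $a_i/2\le\nu(E_i)\le a_i$. For a set $B$ of indices, let $E_B=\bigcup_{i\in B}E_i$. Partition the indices from left to right into intervals, called blocks, each as long as possible subject to
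\[
\nu(E_B)\le2\min_{i\in B}\nu(E_i).
\]
Let $B$ be a block other than the last, and let $B^+$ be $B$ together with the next index. Some $i\in B^+$ satisfies $\nu(E_{B^+}\setminus E_i)>\nu(E_{B^+})/2\ge\nu(E_B)/2$. For every $\xi\in E_{B^+}\setminus E_i$, there is $j\in B$ such that $I(\xi)$ contains exactly one of $j$ and $j+1$. Since $I(\xi)$ is an interval, a given $\xi$ has this property for at most two blocks. Including the last block, we obtain
\begin{equation}\label{eq:blocks}
\sum_B\nu(E_B)\le5\,\nu(\Omega).
\end{equation}

\xhdr{A random normalization.}
Fix a block $B$. Draw $\zeta$ from $\nu$ conditioned on $E_B$, and put $J=\{i\in B:1/2<\ell_i(\zeta)\le4\}$. By Lemma \ref{lem:mhr} and Markov's inequality, $\nu(1/2<\ell_i\le4)\ge a_i/4$. For $i\in B$ this event lies in $E_B$, and $\nu(E_B)\le2a_i$. So each $i\in B$ belongs to $J$ with probability at least $1/8$. Fubini's theorem gives
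\[
\nu\Big(\max_{i\in B}\ell_i>s\Big)\le8\,\E_\zeta\,\nu\Big(\max_{i\in J}\ell_i>s\Big).
\]
In view of \eqref{eq:blocks}, it suffices to prove that, for every $\zeta$ with $J\neq\emptyset$,
\begin{equation}\label{eq:goal}
\nu\Big(\max_{i\in J}\ell_i>s\Big)\le\frac K{40}\,e^{-s/8}\,\nu(E_B).
\end{equation}
Fix such a $\zeta$, and put $h_i=\ell_i/\ell_i(\zeta)$ for $i\in J$. Rescaling \eqref{eq:three} and evaluating at $\zeta$ shows that, for $i<j<k$ in $J$,
\begin{equation}\label{eq:convex}
h_j=\alpha h_i+\beta h_k+(1-\alpha-\beta)\qquad\text{for some }\alpha,\beta>0\text{ with }\alpha+\beta<1.
\end{equation}

\xhdr{The case $s\ge4$.}
Let $i$ and $k$ be the first and last elements of $J$. If $\ell_j>s$ for some $j\in J$, then $h_j>s/4\ge1$. By \eqref{eq:convex}, $\max\{h_i,h_k\}>s/4$, and so $\max\{\ell_i,\ell_k\}>s/8$. By Lemma \ref{lem:mhr}, this event has mass at most $(a_i+a_k)e^{1-s/8}\le4e^{1-s/8}\nu(E_B)$. This gives \eqref{eq:goal}.

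\xhdr{The case $s<4$.}
Call a run of consecutive elements of $J$ \emph{thin} if there is a point at which $0<h_i<1/2$ for all its members. Singletons are thin, and so are subruns of thin runs. Partition $J$ from left to right into thin pieces, each as long as possible. Let $A$ be the set of endpoints of the pieces. For $i\in A$, define the strips
\[
L_i=\{-1<h_i\le1/16\},\qquad T_i=\{1/16<h_i\le1/8\}\subseteq E_B.
\]
We establish three facts about these strips.

First, the strips $L_i$ cover $\{\max_{j\in J}\ell_j>0\}\setminus\Omega$. Let $\xi\notin\Omega$ satisfy $h_j(\xi)>0$ for some $j\in J$. All $h_i(\xi)$ are at most $1/16$, so $\xi\in L_j$ if $j\in A$. Otherwise, let $i<j<k$, where $i$ and $k$ are the endpoints of the piece containing $j$. By \eqref{eq:convex},
\[
1-h_j=\alpha(1-h_i)+\beta(1-h_k).
\]
Evaluating at a point that witnesses thinness gives $\alpha+\beta>1/2$. If $h_i(\xi)$ and $h_k(\xi)$ were both at most $-1$, we would get $1-h_j(\xi)>1$, a contradiction. So $\xi\in L_i\cup L_k$.

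Second, every point $\xi$ lies in at most eight strips $T_i$. By \eqref{eq:convex}, the sets $\{i\in J:h_i(\xi)>0\}$ and $\{i\in J:h_i(\xi)\ge1/2\}$ are runs. Their difference is a union of at most two thin runs. A thin run meets at most two pieces, since otherwise it would contain a whole piece and the next element. It therefore contains at most four elements of $A$.

Third, $\nu(L_i)\le17\cdot2^9\,\nu(T_i)$. Let $S(t)=\nu(h_i>t)$. Since $\ell_i(\zeta)\le4$, Lemma \ref{lem:mhr} gives $S(1/8)\ge\nu(\ell_i>1/2)\ge S(0)/2$. Log-concavity then gives $S(-1)\le2^9S(1/8)$. For $-1\le t\le0$, it also gives
\[
S(t)-S(t+\tfrac1{16})\le S(t)\Big(1-\frac{S(1/8)}{S(1/16)}\Big)\le2^9\,\nu(T_i).
\]
Summing over $t=-1,-15/16,\dots,0$ proves the third fact.

The three facts yield $\nu(\max_{j\in J}\ell_j>0)\le(1+8\cdot17\cdot2^9)\,\nu(E_B)=69633\,\nu(E_B)$. Since $69633\,e^{1/2}<K/40$, this proves \eqref{eq:goal} for $s<4$.
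\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}

\begin{proof}
We construct the surcharges required by Proposition \ref{prop:crit} and bound its two terms in turn.

Fix a side and prices $p$ inducing $x$. Let $\nu$ be the law of $\theta$ or of $-\mu$, with a dummy coordinate if needed. Each $X_i=v_i-p_i$ is then an affine function on $\R^2$ with a nonzero gradient in $\R^2_+$. Put $u=\max_iX_i^+$ and $U=\E u$.

Give the qualities with $x_i=0$ prohibitive surcharges, and omit them from now on. For the others, put
\[
r_i=\E[X_i\mid X_i>0],\qquad\lambda_i=\E[X_i\mid i\text{ is chosen}],\qquad m_i=400(\lambda_i+r_i).
\]

\xhdr{Size of the surcharges.}
For $t>0$, consider the half-planes $\{X_i>0\}$ with $r_i>t$. A minimal subfamily with the same union is irredundant. Apply Lemma \ref{lem:plane} with $s=0$ to the functions $X_i/r_i$ of this subfamily. It gives
\[
\sum_{i:\,r_i>t}x_i\le K\,\nu(u>t/32).
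\]
Integrating over $t$ yields $\sum_ir_ix_i\le32KU$. Since $\sum_i\lambda_ix_i=U$, we have $m\cdot x\le400(1+32K)U$.

\xhdr{Remaining utility.}
For each integer $k$, let $G_k=\{i:2^{k-1}<\lambda_i+r_i\le2^k\}$. For nonempty $G_k$, put $u_k=\max_{i\in G_k}X_i$. Let $G_k'$ consist of the $i\in G_k$ for which, with positive probability, $X_i$ exceeds both $2^k$ and all other $X_j$ with $j\in G_k$. On the event $\{u_k>2^k\}$, the maximum is almost surely attained in $G_k'$.

The family $\{X_i-2^k:i\in G_k'\}$ is irredundant. To see this, consider the open convex set on which $X_i$ is the strict maximum within $G_k$. It contains the types who choose $i$, and hence a point with $X_i\le\lambda_i<2^k$. It also contains a point with $X_i>2^k$. So it contains a point at which $X_i=2^k$ and the other members of $G_k$ are smaller. At some nearby point, only $X_i$ exceeds $2^k$.

By Lemma \ref{lem:mhr}, the mean excess of $X_i$ at $2^k$ is at most $r_i\le2^k$. Divide each $X_i-2^k$ by this mean excess and apply Lemma \ref{lem:plane}. We obtain
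\[
\nu\big(u_k>2^k(1+s)\big)\le K\,e^{-s/8}\,\nu(u>2^k)\qquad\text{for }s\ge0.
\]
Every $i\in G_k$ has $m_i\ge200\cdot2^k$, and $\sum_k2^k\nu(u>2^k)\le2U$. Therefore
\[
U(p+m)\le\sum_k\E(u_k-200\cdot2^k)^+\le2KU\int_{199}^\infty e^{-s/8}\,ds=16K\,e^{-199/8}\,U\le0.002\,U.
\]

\xhdr{Conclusion.}
For $\tau=e^{-28}$, we have $\tau\,m\cdot x\le0.045\,U$. Proposition \ref{prop:crit} thus applies with $\eps=1/15$, and it gives $\OPT\ge\frac{14}{15}\cdot\frac1{28}\,W^*=W^*/30$.
\end{proof}

\end{document}
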